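# Rank Constraints, Testability and Identifiability of Discrete Bayesian Networks Are PSPACE-Hard

Claude

*Autonomous unpublished manuscript*

## Abstract

Structure learning and causal inference rely on rules that read the properties of a model off its graph. When hidden variables have known finite cardinalities, such rules have been found only for special graphs. We show that no efficient general rule exists unless P = PSPACE. First we prove that deciding whether the joint table of two sets of variables generically has at least a given rank is PSPACE-complete, even for binary variables with at most two parents each. We then prove that it is PSPACE-hard to decide whether a binary network imposes any equality constraint on its observed variables. The same holds for local identifiability of the parameters and for generic identifiability of a causal effect. No probabilities are part of the input. The proofs adapt the argument by which Kočka & Zhang (2002) decomposed the dimension of hierarchical latent class models.

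## 1 INTRODUCTION

A graphical model with hidden variables raises several questions before any data are seen. One wants to know which rank constraints it implies, whether it can be tested at all, and whether its parameters and causal effects are identifiable. The answers depend only on the structure, so it is natural to look for graphical criteria.

Sullivant et al. (2010) settled the first question for Gaussian networks. Their *trek separation* theorem expresses the generic rank of any block of the covariance matrix as a minimum cut. For discrete variables the corresponding matrix is the joint table of two sets of variables. Its rank is understood for phylogenetic trees (Snyman et al. 2023). Rank conditions have also been used for restricted latent structures (Chen et al. 2024) and for level-1 phylogenetic networks (Casanellas et al. 2026). In the related setting of tensor networks, Cui et al. (2016) showed that the rank can fall below the minimum cut.

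Evans (2018) described all equality constraints of a discrete network whose hidden variables are unrestricted. In that setting, identifiability of causal effects is decidable in polynomial time (Shpitser & Pearl 2006). Known hidden cardinalities create further constraints and make further effects identifiable (Kuroki & Pearl 2014, Miao et al. 2018). Allman et al. (2015) classified small binary networks with one hidden variable. The general tool remains the Jacobian test of Geiger et al. (1996), which takes exponential time.

To our knowledge, the complexity of these structural questions has been open for discrete networks. The hardness of inference (Cooper 1990) uses tables that are part of the input. Likewise, the hardness result of Dörfler et al. (2024) for linear models concerns identifiability at a given covariance matrix. In our questions the tables are generic, so a reduction cannot write logic into them.

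Kočka & Zhang (2002) showed that the gap between the standard and effective dimension of a hierarchical latent class model is a sum of local terms. They cut the tree at hidden variables and certify ranks by choosing tables that copy hidden states into observed ones. Their regularity condition ensures that the copying loses nothing. We apply the same argument to a chain of hidden layers that are too narrow to copy everything. The rank still obeys a local rule, but the rule now alternates sums with minima, and this suffices to evaluate quantified Boolean formulas.

We first derive the local rule and prove that evaluating it is PSPACE-hard. We then deduce the results on rank constraints (Theorem 5), equality constraints (Theorem 6) and identifiability (Theorem 7). Unless NP = PSPACE, none of these properties can be characterized by a short and efficiently checkable witness, such as a separating set or a system of paths.

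## 2 BASIC CONCEPTS

This section fixes the notation for networks, defines the properties we study, and states two known results.

### 2.1 NETWORKS AND TABLES

A *network* $G$ is an acyclic directed graph whose nodes are binary variables, called *bits*. A subset $O$ is observed and the other bits are hidden. The parameters $\theta$ are the probabilities that a bit equals one, given each state of its parents. We write $|U|$ for the number of elements of a set $U$.

A *register* is a set of pairwise adjacent bits with the same parents outside the set. By the chain rule, it acts as a single variable with an unrestricted conditional table. A *layer* is a set of pairwise nonadjacent bits with the same parents. It can realize any deterministic table.

For a set $U$ of bits, let $D(U)$ be the complex vector space with one basis vector $\delta_u$ for each state $u$. The *mass* of a vector is the sum of its coordinates, and $D_0(U)$ is the subspace of mass zero. A conditional table $P(Z|U)$ is a mass-preserving linear map $D(U)\to D(Z)$.

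For $T\subseteq U$, let $\chi_T$ be the tensor product of $\delta_1-\delta_0$ over the bits in $T$ and $\delta_0$ over the other bits. These vectors form a basis of $D(U)$. The mass of a vector is its coefficient on $\chi_\emptyset$.

### 2.2 RANK, DIMENSION AND IDENTIFIABILITY

A property holds *generically* if it holds outside a null set of parameters. The generic rank of a matrix with polynomial entries is its maximum rank over all complex parameter values. A single value, even one that is not stochastic, therefore certifies a lower bound.

For disjoint sets $A,B$ of bits, $rk_G(A,B)$ is the generic rank of the matrix $P(A,B)$. Its rows are the states of $A$ and its columns are the states of $B$.

The *standard dimension* $ds(G)$ is the number of parameters. The *effective dimension* $de(G)$ is the generic rank of the Jacobian of $\theta\mapsto P(O)$. The *complete dimension* is $dc(G)=2^{|O|}-1$. The model imposes no polynomial equality constraint on $P(O)$, other than normalization, exactly when $de=dc$. It is *locally identifiable* if $de=ds$. Equivalently, a generic $\theta$ is isolated among the parameters that give the same $P(O)$.

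A causal effect $\psi(\theta)$ is *generically identifiable* if, for generic $\theta$, all parameters with the same $P(O)$ give the same value of $\psi$.

### 2.3 KNOWN RESULTS

THEOREM 1 *(special case of Kruskal 1977)*
*Let $\ell\ge3$. For each $z\le \ell$, let the vectors $v_{z,1},\dots,v_{z,N}$ be linearly independent, and let $w_1,\dots,w_N$ be nonzero. Then $\sum_h w_h\, v_{1,h}\otimes\dots\otimes v_{\ell,h}$ has only one expression as a sum of $N$ product tensors, up to the order of the terms.*

THEOREM 2 *(Mulmuley 1987, with Borodin 1977)*
*The rank of an integer matrix given by $N$ bits can be computed in work space polynomial in $\log N$.*

## 3 RANK ALONG A HIDDEN CHAIN

In this section we compute how much of a subspace survives passage through a chain of hidden layers. We then show how a graph can supply the subspace.

### 3.1 THE LOCAL RULE

A *program* consists of:

- a set $Y$ of bits, partitioned into blocks $Y_0,\dots,Y_k$;
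- subsets $C_1,\dots,C_m\subseteq Y$ called *clauses*, where $C_1=\{y_0\}$ for some $y_0\in Y_0$;
- positive integers $\ell_0,\dots,\ell_k$ called *widths*, written in unary.

Put $r_{-1}(T)=1$ if $T\subseteq Y$ meets every clause, and $r_{-1}(T)=0$ otherwise. For $T\subseteq Y_{>i}=Y_{i+1}\cup\dots\cup Y_k$, put

$$r_i(T)=\min\Big(2^{\ell_i}-1,\ \sum_{T'\subseteq Y_i}r_{i-1}(T'\cup T)\Big). \tag{1}$$

The *value* of the program is $r=r_k(\emptyset)$. We write $d=2^{\ell_k}$.

For example, take blocks $\{y_0,a,b\}$ and $\{u,v\}$, clauses $\{y_0\},\{a,u\},\{b,v\}$, and widths 2 and 4. For $T=\emptyset,\{u\},\{v\},\{u,v\}$, the first sums are $1,2,2,4$. They are capped to $1,2,2,3$, so the value is 8, although nine sets meet all clauses.

Let $Z_i$ be a set of $\ell_i$ bits, and let $Z_{-1}=\emptyset$. A *chain* is a sequence of mass-preserving linear maps $\pi_i:D(Z_{i-1}\cup Y_i)\to D(Z_i)$. Applied in turn, they give a map $\pi:D(Y)\to D(Z_k)$. For $S\subseteq[m]=\{1,\dots,m\}$, define

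$$E_S=\mathrm{span}\{\chi_T: T\text{ meets }C_j\text{ for all }j\in S\},\qquad E=E_{[m]}.$$

Consider a family of mass-preserving maps $D(U)\to D(Z)$ that depends polynomially on some parameters. We call it *lossless* if, for every subspace $V\subseteq D_0(U)$, some member maps $V$ onto a space of dimension $\min(\dim V,2^{|Z|}-1)$. No member can do better, because the image lies in $D_0(Z)$.

The next lemma is the copying argument of Kočka & Zhang, applied to a subspace.

LEMMA 3.1
*The tables of a layer $Z$ with parents $U$ form a lossless family.*

**Proof:** Let $w=\min(\dim V,2^{|Z|}-1)$. Choose $w$ states of $U$ whose coordinate functionals are independent on $V$. Send these deterministically to distinct states of $Z$, and send all other states of $U$ to one further state. The chosen coordinates are copied, so the image of $V$ has dimension at least $w$. □

THEOREM 3
*Every chain satisfies $\dim\pi(E)\le r$. If each $\pi_i$ ranges over a lossless family with its own parameters, then equality holds generically.*

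**Proof:** Cut the chain at $Z_i$. We claim that the image of $E$ after $\pi_0,\dots,\pi_i$ has the form

$$\bigoplus_{T\subseteq Y_{>i}}V_i(T)\otimes\chi_T,\qquad V_i(T)\subseteq D(Z_i).$$

This holds for $i=-1$, with $\dim V_{-1}(T)=r_{-1}(T)$. The map $\pi_i$ does not act on $Y_{>i}$. Hence the claim passes from $i-1$ to $i$, with

$$V_i(T)=\pi_i\big(V_i^+(T)\big),\qquad V_i^+(T)=\bigoplus_{T'\subseteq Y_i}V_{i-1}(T'\cup T)\otimes\chi_{T'}.$$

The spaces $V_0^+(T)$ have mass zero, because every contributing $T'$ contains $y_0$. By induction, all $V_i^+(T)$ and $V_i(T)$ with $i\ge0$ have mass zero. Thus $\dim V_i(T)\le\min(2^{\ell_i}-1,\dim V_i^+(T))$, which gives $\dim V_i(T)\le r_i(T)$.

For equality, choose the maps in order. Once $\pi_0,\dots,\pi_{i-1}$ are fixed, there are finitely many spaces $V_i^+(T)$. For each of them, the largest possible image dimension is attained on a nonempty Zariski open set of parameters of $\pi_i$. Choose a point in all these sets. The resulting chain has $\dim\pi(E)=r$, so a generic chain does too. □

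### 3.2 CLAUSES FROM MISSING EDGES

Let $q>dm$ be a power of two. Let $X_1,\dots,X_m$ be disjoint groups of $\log_2q$ bits, with union $X$. A bit of $X_j$ is *visible* to $y\in Y$ if $y\in C_j$. A *local kernel* is a table

$$P(Y|X)=\prod_{y\in Y}P(y\mid\text{the bits visible to }y).$$

We regard it as an element of $F\otimes D(Y)$, where $F$ is the space of functions of $X$.

Let $F_S$ be spanned by the square-free monomials that involve exactly the groups $X_j$ with $j\in S$. Then $F=\bigoplus_SF_S$ and $\dim F_S=(q-1)^{|S|}$. Put

$$L=\bigoplus_{S\subseteq[m]}F_S\otimes E_S.$$

The next lemma is a variant of the fact that local correlations span the no-signalling space (Pironio 2005). Similar spaces occur in Evans (2018).

LEMMA 3.2
*All local kernels lie in $L$. The space $L$ is spanned by the deterministic local kernels in which each $y$ equals either zero or a monomial, possibly the constant one, in its visible bits.*

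**Proof:** Write $f_y=P(y=1|X)$. The kernel equals $\sum_T\big(\prod_{y\in T}f_y\big)\otimes\chi_T$. The coefficient of $\chi_T$ involves only groups $X_j$ whose clause meets $T$, so the kernel lies in $L$.

Conversely, fix $T$. Every monomial in those groups can be written as $\prod_{y\in T}f_y$, where $f_y$ is a monomial in the bits visible to $y$. Set the bits outside $T$ to zero. For each $y\in T$, take the difference between the choices $y=f_y$ and $y=0$. This alternating sum of kernels is $\big(\prod_{y\in T}f_y\big)\otimes\chi_T$, and such vectors span $L$. □

COROLLARY 3.1
*Let $R=\dim(\mathrm{id}\otimes\pi)(L)$. Every chain has $R<q^m(r+1)$. A generic chain from lossless families has $R\ge q^mr$.*

**Proof:** We have $R=\sum_S(q-1)^{|S|}\dim\pi(E_S)$, and the weights sum to $q^m$. The sets $S\ne[m]$ have total weight at most $mq^{m-1}$. By Theorem 3, $R\le q^mr+dmq^{m-1}<q^m(r+1)$. The lower bound follows from Theorem 3 and $E\subseteq E_S$. □

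## 4 HARDNESS OF THE LOCAL RULE

In this section we show that evaluating a program is PSPACE-hard. We represent truth by a fixed shortfall below the cap in (1). Lowering the cap computes a conjunction. Addition computes a disjunction, provided that at most one argument is true.

Consider a formula $\mathsf Q_nv_n\cdots\mathsf Q_1v_1\,\varphi$. Let $g_0=\varphi$, and let $g_i(v_{i+1},\dots,v_n)$ be the truth value after the $i$ innermost quantifiers. We call the formula *unambiguous* if:

- $\varphi$ is a disjunction of mutually exclusive conjunctions of literals, called *terms*;
- whenever $\mathsf Q_i=\exists$, we have $g_{i-1}(0,v)+g_{i-1}(1,v)\le1$ for all $v$.

The classical construction of Savitch (1970) and Stockmeyer & Meyer (1973) can be put in this form.

LEMMA 4.1
*Every language in PSPACE reduces in polynomial time to the truth of unambiguous formulas.*

**Proof:** Take a deterministic one-tape machine that uses polynomial space, always halts, and has a unique accepting configuration. Encode its configurations by $N$ bits, where $N$ is a power of two and each cell takes a bounded number of bits. One step is given by a map $f:\{0,1\}^N\to\{0,1\}^N$ in which each output bit depends on a bounded number of input bits. We define $f$ arbitrarily on invalid local patterns and let it fix the halting configurations. The machine accepts exactly when $f^{2^N}(\text{start})=\text{accept}$.

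Use the prefix

$$\exists \mu_N\,\forall b_N\cdots\exists \mu_1\,\forall b_1\,\forall j,$$

where $\mu_i$ has $N$ bits, $b_i$ has one bit, and $j$ has $\log_2N$ bits. Begin with $(u,w)=(\text{start},\text{accept})$. For $i=N,\dots,1$, replace $w$ by $\mu_i$ if $b_i=0$, and replace $u$ by $\mu_i$ if $b_i=1$. Let $\varphi$ say that the final pair satisfies $w_j=f(u)_j$.

By induction, the subformula starting at $\exists\mu_i$ holds exactly when the current pair satisfies $f^{2^i}(u)=w$. Its only possible witness is $\mu_i=f^{2^{i-1}}(u)$. Hence each existential bit has at most one successful value.

To evaluate $\varphi$, read $b_1,b_2,\dots$ until the value changes or the bits run out. This has at most $2N$ outcomes and determines which strings form the final pair. Then read $j$ and a bounded number of further bits. This decision tree has $O(N^2)$ leaves, and its accepting paths are mutually exclusive terms. □

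The caps in (1) must have the form $2^\ell-1$. We use the following *multiplier* to scale the sums to such a cap.

LEMMA 4.2
*For $1\le w\le2^b$, one can compute at most $b$ clauses on $b$ bits such that exactly $w$ subsets meet all of them.*

**Proof:** Identify subsets with binary numbers and put $u=2^b-w$. For each position $j$ with $u_j=1$, take the clause $\{j\}\cup\{j'>j:u_{j'}=0\}$. A set that misses this clause is smaller than $u$. A set smaller than $u$ misses the clause of the highest position at which it differs from $u$. So the solutions are the $w$ numbers that are at least $u$. □

THEOREM 4
*Fix a language in PSPACE. From an input one can compute in polynomial time:*

*(a) a program with $r=d-1$ if the input is in the language, and $r\le d-2$ otherwise;*

*(b) a program and an integer $2^t$ with $r>2^t$ if the input is in the language, and $r<2^t$ otherwise.*

*In both programs all widths are at least 3, and no bit lies in every clause.*

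**Proof:** Apply Lemma 4.1 to the complement of the language. We get an unambiguous formula with $M$ terms and, without loss of generality, $n\ge3$ variables. It is false exactly when the input is in the language. We first describe the clauses and state an invariant. We then prove the invariant for the first block and for each quantifier. Finally we bound the sizes and read off (a) and (b).

**I.** For $1\le i\le n$, the block $Y_i$ contains two *literal bits* $y_{i,0},y_{i,1}$ with the clause $\{y_{i,0},y_{i,1}\}$. It also contains a multiplier on fresh bits, with $w_i$ solutions. We choose $w_i$ below. Call these the *internal clauses* of $Y_i$.

The block $Y_0$ contains:

- the bit $y_0$, with the clause $\{y_0\}$;
- for each literal bit $y$, a companion $y'$, with the clause $\{y,y'\}$;
- for each term $\tau$, a bit $a_\tau$, with the clause $\{a_\tau\}\cup\{y_{i,1-b}:\tau\text{ requires }v_i=b\}$.

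No bit lies in every clause.

Call $T\subseteq Y_{>i}$ *admissible* if it meets the internal clauses of all blocks after $Y_i$. An admissible $T$ is *exact* if it contains just one literal bit from each of these blocks, and *overfull* otherwise. An exact $T$ encodes the assignment $v$ with $y_{j,v_j}\in T$.

Put $K_i=2^{\ell_i}-1$. We will find integers $0<\gamma_i\le K_i$ such that

$$r_i(T)=\begin{cases}0&\text{if $T$ is not admissible,}\\ K_i&\text{if $T$ is overfull,}\\ K_i-\gamma_i\,g_i(v)&\text{if $T$ is exact and encodes }v.\end{cases}\tag{2}$$

The first case is immediate, since no extension of such a $T$ meets every clause.

**II.** Let $T\subseteq Y_{>0}$ be admissible. We count its extensions to $Y_0$ that meet every clause. A companion $y'$ is free if $y\in T$ and is forced otherwise. The bit $a_\tau$ is free if $T$ meets its clause and is forced otherwise.

If $T$ is exact, then $a_\tau$ is forced exactly when $\tau$ is true. The terms are mutually exclusive, so there are $2^{n+M-g_0(v)}$ extensions.

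An overfull $T$ contains an exact set, so at most one $a_\tau$ is forced. It also has at least $n+1$ literal bits. Hence it has at least $2^{n+M}$ extensions.

Thus (2) holds with $\ell_0=n+M$ and $\gamma_0=2^{n+M-1}-1$. Note that $K_0/\gamma_0\le3$.

**III.** Suppose that (2) holds for $i-1$, and write $K=K_{i-1}$ and $\gamma=\gamma_{i-1}$. Put $h=3K$ if $\mathsf Q_i=\exists$, and $h=3K-\gamma$ if $\mathsf Q_i=\forall$. Take the least $\ell_i$ with $K_i\ge2h^2/\gamma$. Since $h\ge2K$, we have $\ell_i\ge3$. Put

$$w_i=\lceil K_i/h\rceil,\qquad\gamma_i=K_i-w_i(h-\gamma).$$

Then $0\le w_ih-K_i<h\le w_i\gamma/2$. Consequently $w_i\gamma/2<\gamma_i\le K_i$.

The internal clauses of $Y_i$ allow three patterns of literal bits and $w_i$ patterns of multiplier bits. For an overfull $T\subseteq Y_{>i}$, the sum in (1) is $3w_iK\ge K_i$. For an exact $T$ it is

$$w_i\big(3K-\gamma\,[\,g_{i-1}(0,v)+g_{i-1}(1,v)\,]\big).$$

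If $g_i(v)=0$, this is at least $w_ih\ge K_i$. If $g_i(v)=1$, the bracket equals 2 for a universal quantifier and, by unambiguity, 1 for an existential one. In both cases the sum is $w_i(h-\gamma)=K_i-\gamma_i$. This proves (2) for $i$.

**IV.** We have $K_i/\gamma_i<2h/\gamma\le6K/\gamma$, so $K_i/\gamma_i\le3\cdot6^i$. Minimality of $\ell_i$ gives

$$K_i<4h^2/\gamma+1\le36K(K/\gamma)+1.$$

Hence $\ell_i\le\ell_{i-1}+O(i)$, and all widths and multiplier lengths are $O(M+n^2)$. The value is $K_n-\gamma_ng_n$, which proves (a).

For (b), take the least $t$ with $2^t\ge2K_n^2$, and put $w=\lfloor2^t/K_n\rfloor+1$. Append one block consisting of a multiplier with $w$ solutions. Give it the least width whose cap is at least $wK_n$. The value becomes $w(K_n-\gamma_ng_n)$. Now $wK_n>2^t$, whereas $w(K_n-\gamma_n)\le2^t+K_n-w<2^t$. □

## 5 RANK CONSTRAINTS

In this section we determine the complexity of the generic rank. The bits of a layer have many parents, so we first replace layers by networks with small tables. The linear map below is the rank condenser of Forbes & Shpilka (2012), which builds on Gabizon & Raz (2008). Our task is to realize it by mass-preserving gates.

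LEMMA 5.1
*For $a,\ell\ge1$ one can construct a network of size $O(a\ell)$, with $a$ input bits $U$, $\ell$ output bits $Z$ and at most two parents per bit, whose tables $P(Z|U)$ form a lossless family.*

**Proof:** Write $|j\rangle$ for $\chi_T$, where $T$ is the set of binary digits of $j$ equal to one. Identify $\sum_jf_j|j\rangle\in D_0(U)$ with the polynomial $f(x)=\sum_jf_jx^j$, which has $f_0=0$. Define

$$\rho_\alpha(f)=\sum_{i=1}^{2^\ell-1}f(2^i\alpha)\,|i\rangle.$$

Given $V\subseteq D_0(U)$, let $w=\min(\dim V,2^\ell-1)$. Choose monic $f^{(1)},\dots,f^{(w)}\in V$ with distinct degrees $e_1,\dots,e_w$. As a polynomial in $\alpha$, the determinant of $\big(f^{(h)}(2^i\alpha)\big)_{1\le i,h\le w}$ has leading coefficient $\det(2^{ie_h})$. This is nonzero by the Vandermonde formula. Hence $\dim\rho_\alpha(V)=w$ for some $\alpha$.

We compute $\rho_\alpha$ by gates with at most two inputs and two outputs. A gate preserves mass exactly when it preserves the coefficient of the basis vector with all-zero label. All the following gates do so.

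1. Create $\ell$ output bits, each in the state $\delta_1=|0\rangle+|1\rangle$.
2. On the input bit in position $s\ge0$, multiply $|1\rangle$ by $\alpha^{2^s}$. On each pair of input position $s$ and output position $t$, multiply $|1,1\rangle$ by $2^{2^{s+t}}$. Fix the other basis vectors. The result is $\sum_{j,i}f_j\alpha^j2^{ij}|j\rangle|i\rangle$.
3. Merge the input bits into one bit by gates $|u,v\rangle\mapsto|u\vee v\rangle$. Since $f_0=0$, the result is $|1\rangle\otimes\sum_{i\ge0}f(2^i\alpha)|i\rangle$.
4. Apply $|u,v\rangle\mapsto|u\wedge\neg v,\,v\rangle$ to the merged bit and each output bit in turn. The merged bit keeps the label 1 only in the term $i=0$.
5. Sum out the merged bit. This removes the term $i=0$ and leaves $\rho_\alpha(f)$.

Represent the outputs of each gate by a new register whose parents are the inputs of that gate. The resulting graph does not depend on $V$ or $\alpha$. Stochastic tables are Zariski dense among mass-preserving maps, so some stochastic tables on this graph also map $V$ onto a space of dimension $w$.

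Each bit now has at most three parents. Replace a bit with three parents by eight new root bits and a multiplexer built from two-input gates. The old parents select one of the eight roots. Suitable root probabilities reproduce any table of the old bit, so the family remains lossless. □

THEOREM 5
*Given a network $G$ with at most two parents per bit, disjoint sets $A,B$ and an integer $\kappa$ in binary, deciding whether $rk_G(A,B)\ge\kappa$ is PSPACE-complete.*

**Proof:** We show membership first and hardness second.

**I.** Let $G$ have $N$ bits, and hence at most $4N$ parameters. A minor of $P(A,B)$ is an integer polynomial of degree at most $N2^N$. If it is nonzero, it is nonzero at some point with coordinates in $\{0,\dots,N2^N\}$. We enumerate these points in polynomial space. At each point we run the algorithm of Theorem 2, recomputing matrix entries when they are needed. An entry is a sum of at most $2^N$ products of $N$ integers of polynomial length, so this takes polynomial space.

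**II.** Take the program of Theorem 4(a) and the least power of two $q>dm$. Let the bits of $X$ be roots. For each $y\in Y$, add a root $s_y$, and add a root $s_{y,x}$ for every $x$ visible to $y$. Let $A$ be the set of these new roots. Wire $y$ as the output of its own circuit of two-input gates for

$$s_y\wedge\bigwedge_{x\text{ visible to }y}(x\vee\neg s_{y,x}).$$

Only the wiring is fixed; the tables remain free. Produce each $Z_i$ from $Z_{i-1}\cup Y_i$ by the network of Lemma 5.1. Put $B=X\cup Z_k$. The network has polynomial size.

Up to scaling of rows and columns, row $a$ of $P(A,B)$ is the image of $P(Y|X,A=a)$ under $\mathrm{id}\otimes\pi$. For all tables, $P(Y|X,A=a)$ is a local kernel. If the gates compute their Boolean functions, these kernels span $L$ by Lemma 3.2. Corollary 3.1 therefore gives

$$q^mr\le rk_G(A,B)<q^m(r+1).$$

So $rk_G(A,B)\ge q^m(d-1)$ exactly when the input is in the language. □

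With one parent per bit the problem is easy. The graph is then a forest, and the rank is $2^\mu$, where $\mu$ is the largest number of vertex-disjoint paths between $A$ and $B$. A smallest separator gives the upper bound, and copying along the paths gives the lower bound.

## 6 EQUALITY CONSTRAINTS

We now ask whether a model has any equality constraint at all. From here on the number of parents is not bounded.

THEOREM 6
*Deciding whether a network satisfies $de(G)=dc(G)$ is PSPACE-hard.*

**Proof:** Take the program of Theorem 4(a) and the least power of two $q>dm$. Build the following network of polynomial size.

- $X$ is one observed register without outside parents.
- $\Lambda$ is a hidden register with $q^m2^{|Y|}$ states and no outside parents.
- Each $y\in Y$ is hidden. Its parents are $\Lambda$ and its visible bits.
- Each $Z_i$ is a layer with parents $Z_{i-1}\cup Y_i$. Only the last layer is observed.

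The distribution of $X$ is unrestricted. Hence $de=dc$ exactly when the attainable tables $P(Z_k|X)$ have full dimension. These tables are the images under $\mathrm{id}\otimes\pi$ of mixtures of local kernels, with one kernel for each state of $\Lambda$.

Suppose that $r=d-1$, and fix a generic chain. By Lemma 3.1 and Theorem 3, $\pi(E_S)=D_0(Z_k)$ for $S\ne\emptyset$, and $\pi(E_\emptyset)=D(Z_k)$. Thus $(\mathrm{id}\otimes\pi)(L)$ contains every conditional table $P(Z_k|X)$. The register $\Lambda$ has at least $\dim L$ states, so by Lemma 3.2 its kernels can include a basis of $L$. Their mixtures fill an open part of the mass-one hyperplane of $L$. The images of these mixtures have full dimension, and so $de=dc$.

Suppose that $r\le d-2$. The component of $P(Z_k|X)$ in $F_{[m]}\otimes D_0(Z_k)$ is a $(q-1)^m\times(d-1)$ matrix. It lies in $F_{[m]}\otimes\pi(E)$, so its rank is at most $d-2$. For an unrestricted table this matrix generically has rank $d-1$, because $(q-1)^m\ge d-1$. Its maximal minors therefore give equality constraints, and $de<dc$. □

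COROLLARY 6.1
*Computing the effective dimension is PSPACE-hard. So is deciding whether two networks imply the same equality constraints, even if one of them is a complete graph without hidden variables.*

## 7 IDENTIFIABILITY

In this section we turn the gap in Corollary 3.1 into a gap in identifiability. The chain serves as a proxy for a hidden confounder. The confounder can be recovered exactly when the proxy has enough rank.

THEOREM 7
*Given a network $G$ and observed bits $A,B$, let $\psi=P(B=1\mid do(A=1))$. It is PSPACE-hard to distinguish between the following cases.*

*(i) The network is locally identifiable, and $\psi$ is generically identifiable.*

*(ii) Through a generic parameter there passes a curve on which $P(O)$ is constant and $\psi$ has nonzero derivative. In particular, $de(G)<ds(G)$.*

**Proof:** We first construct the network. Second we show that a small program value gives (ii). Third we show that a large value makes $\psi$ identifiable. Last we recover the remaining tables from local latent class models.

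**I.** Take the program and the integer $2^t$ of Theorem 4(b). Let

$$\beta_0=\sum_i\ell_i\,2^{|Z_{i-1}|+|Y_i|}$$

be the number of parameters of a chain of layers. Let $q$ be the least power of two exceeding both $dm$ and $|Y|+\beta_0+2$. Put $s=2^{t+1}q^m$. The network has the following parts.

- The bits of $X$ are observed roots.
- Each bit $z\in Z_i$ has its own group $Q_z$ of $|Z_{i-1}|+|Y_i|$ observed roots. Let $Q$ be the union of these groups.
- A hidden register $\Lambda$ with $s$ states has parents $Q$.
- An observed register $U$ with $s$ states has parents $Q,\Lambda$.
- The bit $A$ has parents $Q,\Lambda,U$. The bit $B$ has parents $Q,\Lambda,U,A$.
- An observed bit $W$ has parents $\Lambda$.
- Each $y\in Y$ is hidden, with parents $\Lambda$ and its visible bits.
- Each $z\in Z_i$ has parents $Z_{i-1},Y_i,Q_z$. It is observed only if $i=k$.

The network has polynomial size. For each state $c$ of $Q$, the table $\Gamma_c=P(U,A,B,\Lambda|c)$ is unrestricted, and the $Z_i$ form a chain of layers. Write

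$$\alpha_\lambda=P(W=1|\lambda),\qquad \phi_{\lambda,c}=P(Z_k|X,\lambda,c),\qquad p_{\lambda,c}=\phi_{\lambda,c}\otimes(1-\alpha_\lambda,\alpha_\lambda).$$

Then

$$P(u,a,b,Z_k,W\mid X,c)=\sum_\lambda\Gamma_c(u,a,b,\lambda)\,p_{\lambda,c},\tag{3}$$

$$\psi=\sum_{c,\lambda,u}P(c)\,P(\lambda,u|c)\,P(B=1|c,\lambda,u,A=1).\tag{4}$$

Fix $c$ and the chain. As the local kernel and $\alpha_\lambda$ vary, the vectors $\phi_{\lambda,c}$ span a space of dimension $R$, and the vectors $p_{\lambda,c}$ span a space of dimension $2R$.

**II.** Suppose that $r<2^t$. Corollary 3.1 gives $2R<s$. Fix $c$ and $u$. There is a nonzero real vector $\eta$ with $\sum_\lambda\eta_\lambda p_{\lambda,c}=0$, and taking masses gives $\sum_\lambda\eta_\lambda=0$.

Add $\varepsilon\eta_\lambda$ to $\Gamma_c(u,0,0,\lambda)$ for every $\lambda$. For small $\varepsilon$ this is a valid table, and (3) is unchanged. By (4), $\psi$ changes by

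$$\varepsilon\,P(c)\sum_\lambda\eta_\lambda\,P(B=1|c,\lambda,u,A=1).$$

The choice of $\eta$ does not involve the table of $B$, so the sum is generically nonzero. This proves (ii).

**III.** Suppose that $r>2^t$. Take the parameters to be algebraically independent over $\mathbb Q$, which excludes only a null set. Fix $c$ and omit it from the notation. By Corollary 3.1, $2R\ge s+2q^m$.

Let $\mathcal Y$ be the Zariski closure of the set of all possible vectors $p_\lambda$, over all local kernels, chains of layers and values of $\alpha_\lambda$. It is defined over $\mathbb Q$. No bit lies in every clause, so

$$\dim\mathcal Y\le\beta:=|Y|q^{m-1}+\beta_0+1.$$

Our choice of $q$ gives $\beta+1\le q^m$.

Let $J'$ be any set of $\beta+1$ states of $\Lambda$. We need the following fact:

$$\text{the $s$ vectors }p_\lambda\text{ and the vectors }\phi_\lambda\otimes(-1,1),\ \lambda\in J',\text{ are linearly independent.}\tag{5}$$

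It suffices to verify this for one choice of parameters. Fix a generic chain. Different states $\lambda$ have separate local kernels and separate $\alpha_\lambda$. Choose the $\phi_\lambda$ with $\lambda\in J'$ independent, which is possible because $\beta+1\le R$. Then choose each remaining $p_\lambda$ outside the span of the vectors of (5) chosen so far. This is possible because $s+\beta+1\le2R$, and it proves (5).

We claim that every nonzero point of $\mathcal Y$ in the span of the $p_\lambda$ is a multiple of a single $p_\lambda$. This is a version of the classical trisecant lemma. Suppose instead that

$$p=\sum_{\lambda\in J}\xi_\lambda p_\lambda\in\mathcal Y,$$

where $|J|\ge2$ and all $\xi_\lambda\ne0$. Every point of $\mathcal Y$, viewed as a matrix with two columns indexed by $W$, has rank at most one.

If $|J|\le\beta$, then the $\phi_\lambda$ with $\lambda\in J$ are independent by (5). The $\alpha_\lambda$ are distinct, so $p$ has rank two. This is a contradiction.

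If $|J|>\beta$, choose $J'\subseteq J$ of size $\beta+1$. By the Nullstellensatz we may take the $\xi_\lambda$ in the algebraic closure of the field generated by the parameters. The derivations $\partial/\partial\alpha_\lambda$ extend to this field. For $\lambda\in J'$,

$$\partial p/\partial\alpha_\lambda\equiv\xi_\lambda\,\phi_\lambda\otimes(-1,1)\pmod{\mathrm{span}(p_1,\dots,p_s)}.$$

By (5), these $\beta+1$ derivatives are independent. Hence the coordinates of $p$ have transcendence degree at least $\beta+1$ over $\mathbb Q$. This contradicts $p\in\mathcal Y$ and proves the claim.

View (3) as a matrix with rows $(u,a,b)$. The generic $4s\times s$ matrix $\Gamma$ has rank $s$, so the row space of (3) is the $s$-dimensional span of the $p_\lambda$. Let $\theta'$ be any parameter with the same $P(O)$. Its $s$ vectors $p'_\lambda$ must form a basis of this row space, and they lie in $\mathcal Y$. By the claim and normalization, they are a permutation of the $p_\lambda$.

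Therefore $\Gamma'$ equals $\Gamma$ up to the same permutation of the states of $\Lambda$. This holds for every $c$, and such permutations do not change (4). Hence $\psi$ is generically identifiable.

**IV.** Now let $\theta'$ also be close to $\theta$. The $\alpha_\lambda$ are distinct, so all the permutations in III are the identity. Thus $\theta'$ and $\theta$ agree on the tables of $X,Q,\Lambda,U,A,B,W$, and they give the same $P(Z_k|X,\Lambda,Q)$.

Suppose that they give the same $P(Z_i|X,\Lambda,Q)$. Fix the states of $X$, of $\Lambda$ and of the groups $Q_z$ with $z\notin Z_i$. As a tensor with one index $(z,Q_z)$ for each $z\in Z_i$, this table is the latent class decomposition

$$\sum_hw_h\bigotimes_{z\in Z_i}v_{z,h},\qquad v_{z,h}=P(z\mid h,Q_z).$$

Here $h$ runs over the states of $Z_{i-1}\cup Y_i$, and $w_h>0$ is the conditional probability of $h$.

For each $z$, the numbers $P(z=1|h,Q_z)$ form a square matrix of free parameters. So the $v_{z,h}$ are independent. Since $\ell_i\ge3$, Theorem 1 determines the terms. Normalization fixes the scales of their factors, and closeness to $\theta$ fixes their order.

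Hence $\theta'$ and $\theta$ agree on the tables of $Z_i$ and on the weights $w_h$. Marginalizing the weights gives the tables of $Y_i$ and also $P(Z_{i-1}|X,\Lambda,Q)$. Downward induction on $i$ yields $\theta'=\theta$. Thus $de=ds$, which completes (i). □

## 8 CONCLUSIONS

Cutting at hidden variables and copying their states reduces the dimension of a latent tree to a sum of local terms. Applied to subspaces, the same argument gives a rule made of sums and minima. We have shown that this rule can simulate any computation in polynomial space, with the whole instance encoded in the graph.

Our first contribution is the exact complexity of rank constraints in binary networks with at most two parents per variable. Since the problem is PSPACE-complete, trek separation has no efficiently checkable discrete counterpart unless NP = PSPACE. Our second contribution is that the same lower bound holds for the existence of equality constraints, the effective dimension, local identifiability and the identifiability of causal effects.

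The networks of Theorems 6 and 7 have polynomial size but exponentially many parameters. These two theorems therefore do not exclude algorithms that are polynomial in the number of parameters. They also establish hardness rather than completeness. The test of Geiger et al. (1996) evaluates the Jacobian at a random point, and by Theorem 2 it runs in polynomial space if an oracle supplies that point. We do not know whether this randomness can be removed.
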